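# Elimination in Place of the Union Bound: PAC Selection and Estimation for Arbitrary Classes in the Multi-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Median Elimination finds an ε-optimal arm among $n$ arms without paying the factor $\log n$ that a union bound would charge. We determine what replaces this factor in two general problems with bounded or sub-Gaussian rewards.

In the first, the means are arbitrary and one of $m$ candidates must be chosen. The loss of a candidate is a maximum of 1-Lipschitz functions of individual means. We show that $O\big((n/\varepsilon^2)(\log\log(mn)+\log(1/\delta))\big)$ samples suffice. This is optimal in the worst case for $n\le m\le 2^n$.

In the second, the mean vector lies in an arbitrary known class and all its entries must be estimated within ε. Here $O\big((n/\varepsilon^2)\log(d/\delta)\big)$ samples suffice, where $d$ is the fat-shattering dimension at scale $\varepsilon/28$. This is optimal in the worst case over classes. Moreover, a class can be estimated with a constant number of samples per arm, at every accuracy, exactly when its dimension is finite at every scale. Otherwise order $n\log n$ samples are needed at some accuracy.

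We derive corresponding savings for discounted MDPs with a simulator and a known class of value functions or policies.

## 1. Introduction

An agent that samples $n$ unknown quantities must decide when it has seen enough. The standard rule is to continue until $n$ confidence intervals are narrow and simultaneously valid. This costs $(n/\varepsilon^2)\log(n/\delta)$ samples, whatever decision follows. Even-Dar, Mannor and Mansour (2006) showed that the $\log n$ is unnecessary for choosing a good arm, and their Median Elimination algorithm matches the lower bound of Mannor and Tsitsiklis (2004). In a Markov decision process (MDP) their method removes the union bound over actions and leaves the one over states. We ask what property of a problem makes such savings possible, and how large they are.

Later work answered this for particular structures. The factor becomes $\log k$ for choosing $k$ good arms (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012), for a matroid of rank $k$ (Chen, Gupta and Li, 2016), and for recovering a support of size $k$ (Malloy and Nowak, 2014). With noisy bits it is $\log k$ for threshold-$k$ functions (Feige et al., 1994) and at most $\log k$ for DNF formulas of width $k$ (Kenyon and King, 1994). It is $\log n$ for functions of linear total influence (Gu, Li and Xu, 2025). Each of these upper bounds uses a set of $k$ distinguished arms, and gives no saving when the answer involves polynomially many arms.

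Our first result has no such restriction. There are $m$ candidates, each judged by its worst arm, and they may involve any number of arms and overlap in any way. This covers maximin and bottleneck selection (Garivier, Kaufmann and Koolen, 2016; Du, Kuroki and Chen, 2021) and model selection in the maximum norm. It also covers every PAC problem whose stopping conditions can be listed as $m$ boxes. To our knowledge, the best worst-case factor known in this generality was $\log\min(m,n)$. We show that the correct factor is $\log\log m$ for $n\le m\le 2^n$.

Our second result concerns estimating *every* mean, when the mean vector belongs to a known class. For many simple classes all arms must still be sampled, because a deviation could hide in any of them. We show that the cost per arm is logarithmic in the fat-shattering dimension and independent of $n$. A converse shows that the union bound can be dropped exactly for classes of finite fat-shattering dimension at all scales. This is the condition that characterizes uniform convergence (Alon et al., 1997).

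As with Median Elimination, the savings are logarithmic factors. Our algorithms search over the whole class, and we make no claim about running time.

### Overview of the paper

Section 2 gives the models and tools. Section 3 presents two algorithms, *Candidate Elimination* and *Container Elimination*, followed by the lower bounds. Both algorithms sample every arm at low confidence and then identify a few arms that deserve high confidence. Section 4 uses them as black boxes in MDPs.

## 2. Model and Preliminaries

Throughout, $n\ge2$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. Constants are absolute unless stated otherwise.

### 2.1 Multi-Armed Bandit

Sampling arm $i\in\{1,\dots,n\}$ gives an independent reward $R_i$ with mean $\mu_i\in[0,1]$. We assume $\mathbb E e^{t(R_i-\mu_i)}\le e^{t^2/2}$ for all $t$. This includes rewards in $[0,1]$ and Gaussian rewards of unit variance. Sample complexity is a bound on the number of samples in every run. An algorithm that reaches its budget stops, and we count this as a failure.

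**Definition 1** *A selection problem consists of $m$ candidates and known 1-Lipschitz functions $\ell_{h,i}:\mathbb R\to[0,1]$. The loss of candidate $h$ is $\ell(h)=\max_i\ell_{h,i}(\mu_i)$. An $(\varepsilon,\delta)$-PAC selector returns, with probability at least $1-\delta$, a candidate whose loss is within ε of the minimum.*

For example, let each $h$ be a set of arms. Take $\ell_{h,i}(x)=1-x$, clipped to $[0,1]$, for $i\in h$, and $\ell_{h,i}=0$ otherwise. The task is then to find the set whose worst arm is best.

**Definition 2** *Let $F\subseteq[0,1]^n$ be known. An $(\varepsilon,\delta)$-PAC estimator for $F$ returns $\hat\mu$ such that $\mathbf P[\|\hat\mu-\mu\|_\infty\le\varepsilon]\ge1-\delta$ whenever $\mu\in F$.*

**Definition 3** *The class $F$ α-shatters a set $X$ of arms if there are levels $(w_i)_{i\in X}$ with the following property: for every $Y\subseteq X$, some $f\in F$ has $f_i\ge w_i+\alpha$ on $Y$ and $f_i\le w_i-\alpha$ on $X\setminus Y$. The supremum of the sizes of such sets is $\mathrm{fat}_\alpha(F)$.*

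For binary classes and $\alpha\le1/2$ this is the VC dimension.

### 2.2 Markov Decision Processes

An MDP has finite state and action sets $S$ and $A$, rewards $R(s,a)\in[0,1]$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Put $V_{max}=1/(1-\gamma)$. A simulator call at $(s,a)$ returns $R(s,a)$ and a next state drawn from $P$. A policy π is ε-optimal if $\|V^*-V^\pi\|_\infty\le\varepsilon$. If $\|Q-Q^*\|_\infty\le\varepsilon(1-\gamma)/2$, then the greedy policy for $Q$ is ε-optimal (Singh and Yee, 1994).

### 2.3 A Concentration Bound and a Packing Bound

An $(\alpha,\eta)$-*estimate* $y_i$ of arm $i$ is the average of $\lceil2\alpha^{-2}\ln(2/\eta)\rceil$ fresh samples. The sub-Gaussian tail bound gives

$$\mathbf P[|y_i-\mu_i|>t\alpha]\le\eta^{t^2}\qquad(t\ge1).\tag{1}$$

The estimate *errs* if $|y_i-\mu_i|>\alpha$. A *sweep* takes an $(\alpha,\eta)$-estimate of every arm.

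To *inspect* arm $i$ is to take an $(\alpha,\delta/(10n))$-estimate $z_i$. This value is stored, so no arm is inspected twice in a run. For the analysis we draw all the $z_i$ in advance. The event $\mathcal E$ that none of them errs has probability at least $1-\delta/10$.

**Lemma 4** *(Alon et al., 1997) Let $G$ be a set of functions from an $N$-point domain to $\{1,\dots,b\}$, any two of which differ by at least 2 at some point. Suppose that every set that $G$ 1-shatters with integer levels has size at most $d$, where $d\ge1$. Then $\ln|G|=O(d\ln^2(2Nb))$.*

## 3. PAC Bounds for Selection and Estimation

The naive algorithm inspects every arm. It solves both problems with $O((n/\varepsilon^2)\log(n/\delta))$ samples. We improve on it for selection in Section 3.1 and for estimation in Section 3.2.

### 3.1 Candidate Elimination

Put $L=\max(2,\lceil\ln(mn)\rceil)$.

**Theorem 5** *Every selection problem has an $(\varepsilon,\delta)$-PAC selector with sample complexity*

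$$O\left(\frac n{\varepsilon^2}\log\frac L\delta\right).$$

*On its success event, the selector also returns the minimum loss within ε.*

We first treat a fixed target loss $v$ and accuracy $\alpha\le1$. Write $\rho_{h,i}=\ell_{h,i}-v$. Call $h$ *feasible* if $\ell(h)\le v$ and *bad* if $\ell(h)>v+6\alpha$. The *violations* of $h$ are

$$Z_h=\{i:\rho_{h,i}(\mu_i)>4\alpha\}.$$

All sweeps in this subsection use $\eta=\delta^2/(100L^4)$.

We keep a set $H$ of surviving candidates. Inspecting arm $i$ removes every $h$ with $\rho_{h,i}(z_i)>\alpha$. On $\mathcal E$, this never removes a feasible candidate, and it removes every $h$ with $i\in Z_h$.

A sweep may err on many arms, which causes two difficulties. The first is that a feasible candidate can appear to fail in many places. The following procedure deals with this.

**Algorithm 1: Filter**

1. Take a sweep $y$. For $h\in H$, maintain $B_h=\{i\text{ not yet inspected}:\rho_{h,i}(y_i)>3\alpha\}$. Call $h$ *crowded* if $|B_h|>L^2$.
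2. While $H$ contains crowded candidates, inspect an arm that lies in $B_h$ for the largest number of them.
3. Take a sweep $y'$. Remove each $h$ that has $\rho_{h,i}(y'_i)>\alpha$ for some $i\in B_h$.

Let $W$ be the set of arms on which $y$ or $y'$ errs. It is independent of the earlier sweeps and of $z$. It contains each arm independently, with probability at most $2\eta$.

**Lemma 6** *A fixed feasible candidate is removed in Step 3 with probability at most $L^2\eta$. On $\mathcal E$, every survivor of Filter satisfies $Z_h\subseteq W$, and Filter inspects at most $|W|+n/L+1$ arms.*

**Proof** The set $B_h$ used in Step 3 is fixed before $y'$ is drawn and has at most $L^2$ elements. A feasible $h$ is removed there only if $y'$ errs on one of them. This proves the first claim.

Suppose that $h$ survives Step 2 and $i\in Z_h\setminus W$. On $\mathcal E$, arm $i$ has not been inspected. Both $\rho_{h,i}(y_i)$ and $\rho_{h,i}(y'_i)$ exceed $3\alpha$, so Step 3 removes $h$.

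Finally, the set of crowded candidates never grows. By averaging, the arm $i$ chosen in Step 2 lies in $B_h$ for at least a fraction $L^2/n$ of them. If $i\notin W$, then $|z_i-y_i|\le2\alpha$, so all these candidates are removed. This can happen at most $(n/L^2)\ln m+1\le n/L+1$ times. ■

The second difficulty is that almost all survivors may be bad, with their violations hidden in $W$. To locate these violations, we record how often the survivors object to each possible value of each arm. We then filter again and inspect the arms at which an objection has become much more frequent.

**Algorithm 2: Candidate Elimination$(v,\alpha,\delta)$**

1. Let $H$ contain all candidates. Run Filter, and let $y$ be its first sweep.
2. Let $G_i=\{y_i+j\alpha:j\in\mathbb Z,\ |j|\le L\}$. Define
$$N_h=\{(i,u):u\in G_i,\ \rho_{h,i}(u)>5\alpha\},\qquad N=\bigcup_{h\in H}N_h.$$
Choose a distribution λ on $H$ that maximizes $\sum_{e\in N}\ln p(e)$, where $p(e)=\lambda\{h:e\in N_h\}$. Keep $p$ fixed from now on.
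3. Run Filter again.
4. Let $q(e)$ be the fraction of the current $H$ with $e\in N_h$. Inspect every arm $i$ that has $q(i,u)>L^3p(i,u)$ for some $u\in G_i$.
5. If at least half of $H$ survived Step 4, return a uniformly random survivor. Otherwise go to Step 4.

Whenever $H$ becomes empty, return NONE.

The choice of λ is a diagonal form of the optimal design of Kiefer and Wolfowitz (1960). It ensures that few objections can become much more frequent, whichever candidates survive.

**Lemma 7** *All executions of Step 4 together inspect at most $6n/L$ arms.*

**Proof** At the maximum, $p$ is positive on $N$. The derivative of the objective toward the point mass on any $h$ present at Step 2 is nonpositive. Hence

$$\sum_{e\in N_h}\frac1{p(e)}\le|N|\le3Ln.$$

Averaging over the current survivors gives $\sum_{e\in N}q(e)/p(e)\le3Ln$. One execution therefore inspects at most $3n/L^2$ arms. Each repetition halves $H$, so there are at most $\log_2m+1\le2L$ executions. ■

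**Lemma 8** *Suppose $n\ge L$. With probability at least $1-\delta$, Algorithm 2 uses $O(n\alpha^{-2}\log(L/\delta))$ samples, does not return a bad candidate, and does not return NONE if a feasible candidate exists.*

**Proof** Let $W_1$ and $W_2$ be the error sets of the two calls to Filter. Let $u_i$ be a point of $G_i$ nearest to $\mu_i$. Besides $\mathcal E$, consider the following events.

(a) $|u_i-\mu_i|\le\alpha$ for all $i$. By (1), this fails with probability at most $n\eta^{L^2}\le\eta$.

(b) Every candidate with $Z_h\subseteq W_1$ has $|Z_h|\le L$. The sets $Z_h$ are deterministic, so this fails with probability at most $m(2\eta)^{L+1}\le2\eta$.

(c) $|W_1|+|W_2|\le n/L$. By Markov's inequality, this fails with probability at most $4L\eta$.

(d) A fixed feasible candidate, if one exists, is not removed in Step 3 of either call to Filter. This fails with probability at most $2L^2\eta$.

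These four probabilities sum to at most $\delta/10$.

On (a), $(i,u_i)\in N_h$ implies $i\in Z_h$. Thus on $\mathcal E$, (a) and (b), Lemma 6 gives

$$\sum_ip(i,u_i)\le\sum_h\lambda(h)|Z_h|\le L.$$

The set $W_2$ is independent of these three events, of $p$ and of the $u_i$. By Markov's inequality, outside a further event of probability $\delta/10$,

$$\sum_{i\in W_2}p(i,u_i)\le20\eta L/\delta.\tag{2}$$

Assume all these events, and consider the last execution of Step 4. Let $h$ be a bad candidate that survives it, and choose $i$ with $\rho_{h,i}(\mu_i)>6\alpha$. Then $(i,u_i)\in N_h$ by (a), and $i\in W_2$ by Lemma 6. Since $h$ survived, arm $i$ has not been inspected, so $q(i,u_i)\le L^3p(i,u_i)$.

By (2), such candidates form at most a fraction $20\eta L^4/\delta$ of those that entered this execution. If a candidate is returned, at least half of the entrants survived. The returned candidate is therefore bad with probability at most $40\eta L^4/\delta=0.4\delta$.

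On $\mathcal E$ and (d), the fixed feasible candidate is never removed, so NONE is not returned. The total failure probability is at most $0.7\delta$.

The four sweeps cost $O(n\alpha^{-2}\log(L/\delta))$. By (c) and Lemmas 6 and 7, at most $11n/L$ arms are inspected. Each inspection costs $O(\alpha^{-2}(L+\log(1/\delta)))$, which gives the stated total. ■

If $n<L$, inspecting all arms and returning any survivor, or NONE if there is none, gives the same guarantee.

**Proof of Theorem 5** We maintain an interval $[a,b]$ containing the minimum loss, and a candidate of loss at most $b$. Start with $[0,1]$ and any candidate, and let $J=\lceil\log_{3/2}(1/\varepsilon)\rceil$.

In round $j=1,\dots,J$, put $w=b-a$ and apply Lemma 8 with $v=a+w/3$, $\alpha=w/18$ and failure probability $\delta2^{j-J-1}$. If a candidate is returned, keep it and set $b=a+2w/3$. Otherwise set $a=v$.

With probability at least $1-\delta$, every round preserves the invariant. The width shrinks by a factor $2/3$ per round, so it ends at most ε. The number of samples is

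$$O\Big(n\sum_{j=1}^J(9/4)^j\big(\log(L/\delta)+J-j+1\big)\Big)=O\Big(\frac n{\varepsilon^2}\log\frac L\delta\Big).\qquad■$$

**Remark 9** Suppose that $m$ boxes cover the possible mean vectors of a PAC problem, and that each box carries an answer that is correct within distance ε of the box. Taking $\ell_{h,i}$ to be the distance to the $i$th side of box $h$, capped at 1, solves the problem within the bound of Theorem 5.

Similarly, a DNF formula with $m$ terms of any width can be evaluated with $O(n\log(L/\delta))$ queries, when each answer is flipped independently with probability $1/3$. The minimum loss is $0$ if the formula is true and $1/3$ otherwise.

The earlier $\log k$ bounds, including that of Median Elimination, remain sharper when $\log k=o(\log\log n)$.

### 3.2 Container Elimination

**Theorem 10** *Let $F\subseteq[0,1]^n$ and $d=\max(1,\mathrm{fat}_{\varepsilon/28}(F))$. There is an $(\varepsilon,\delta)$-PAC estimator for $F$ with sample complexity*

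$$O\left(\frac n{\varepsilon^2}\log\frac d\delta\right).$$

Applying Theorem 5 to a cover of $F$ would leave a factor $\log\log n$. To remove it, we first find a vector $g$ that is close to μ on all but a few arms. A low-confidence test will miss some of the exceptional arms. The next lemma shows that detecting $d$ particular ones confines the rest to a set small enough to inspect. Its form follows the container method of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015).

**Lemma 11** *Suppose $\mathrm{fat}_\alpha(F)\le d$, where $d\ge1$, and fix $g\in\mathbb R^n$ and $k\ge1$. Let $F_k$ consist of the $f\in F$ with $f_i>g_i+5\alpha$ on at most $k$ arms, and put $X_f=\{i:f_i>g_i+7\alpha\}$. There are sets of arms $\Gamma(a)$, indexed by the tuples $a$ of at most $d$ arms, such that:*

1. *$|\Gamma(a)|\le5n(k/n)^{1/(d+1)}$ for every $a$;*
2. *for every $f\in F_k$, some tuple $a$ of elements of $X_f$ satisfies $X_f\subseteq\Gamma(a)$.*

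**Proof** Put $r=d+1$. Let $\mathcal T$ be the set of $r$-tuples whose entries all lie in $X_f$ for a single $f\in F_k$. We first show that $\mathcal T$ is sparse.

At most $r^2n^{r-1}$ tuples have a repeated entry. Take $a\in\mathcal T$ with distinct entries. These entries are not α-shattered at the levels $g_i+6\alpha$. So there is a set $I$ of positions such that no member of $F$ is at least $g+7\alpha$ on the subtuple $a_I$ and at most $g+5\alpha$ on the other entries.

Some $f\in F_k$ has all entries of $a_I$ in $X_f$. Choose one as a function of $a_I$ alone. It must exceed $g+5\alpha$ at an entry $a_t$ with $t\notin I$. Given $I$, $t$ and the other $r-1$ entries, there are thus at most $k$ choices for $a_t$. Therefore

$$|\mathcal T|\le(r^2+2^rrk)n^{r-1}\le4^rkn^{r-1}.$$

For a tuple $a$ of length at most $r$, let $\sigma(a)$ be the fraction of its extensions to length $r$ that lie in $\mathcal T$. Put $\theta=(n/k)^{1/r}/5$, and for tuples of length at most $d$ define

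$$\Gamma(a)=\{i:\sigma(a,i)>\theta\,\sigma(a)\}.$$

Since $\sigma(a)$ is the average of $\sigma(a,i)$ over $i$, we have $|\Gamma(a)|\le n/\theta$. This is the first claim.

Suppose that the second claim fails for $f$. Starting from the empty tuple, we can append an element of $X_f\setminus\Gamma(a)$ to the current tuple $a$, and do so $r$ times. The resulting tuple lies in $\mathcal T$. Hence $1\le\theta^r\sigma(\emptyset)\le(4/5)^r$, a contradiction. ■

Write $\Gamma^+$ for these sets, and $\Gamma^-$ for the sets obtained from $-F$ and $-g$. In the algorithm below, $\alpha=\varepsilon/7$, $\eta=\delta/(20d)$, and $C_1\ge1$ is a sufficiently large constant. Step 3 is a tournament in the style of Lugosi and Mendelson (2020). Step 4 is a form of sequential thresholding (Malloy and Nowak, 2014).

**Algorithm 3: Container Elimination$(F,\varepsilon,\delta)$**

1. If $\delta\le1/n$, run the naive algorithm and stop. Otherwise take a sweep $y$. Let $H$ be a maximal subset of $\{f\in F:\|f-y\|_\infty\le n\alpha\}$ with pairwise distances greater than α.
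2. If $\ln n\le C_1d^3$, apply Theorem 5 to $H$ with $\ell_{h,i}(x)=\min(1,|x-h_i|)$, accuracy α and failure probability $\delta/2$. Return the result.
3. Take a sweep $y'$. Put $k=\lceil8\ln(|H|/\eta)\rceil$ and $D(h,h')=\{i:|h_i-h'_i|>4\alpha\}$. Call $h\in H$ *plausible* if, for every $h'\in H$ with $|D(h,h')|>k$, more than half of the arms in $D(h,h')$ satisfy $|h_i-y'_i|\le2\alpha$. Choose a plausible $g$.
4. For each arm $i$, take an $(\alpha,\eta2^{-j})$-estimate in rounds $j=1,\dots,\lceil\log_2n\rceil$. Stop as soon as an estimate is within $6\alpha$ of $g_i$. *Flag* the arm if this never happens.
5. Inspect all arms in $\Gamma^+(a)\cup\Gamma^-(a)$, for every tuple $a$ of at most $d$ flagged arms. Return $z_i$ on inspected arms and $g_i$ on the others.

If $H$ is empty or has no plausible member, the algorithm fails.

**Proof of Theorem 10** If $\delta\le1/n$, the naive algorithm meets the bound. Assume $\delta>1/n$.

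*The cover.* By (1), $\|\mu-y\|_\infty\le n\alpha$ with probability at least $1-\eta$. Then some $h^*\in H$ is within α of μ.

The map $h\mapsto(\lfloor2(h_i-y_i)/\alpha\rfloor)_i$ sends $H$ to integer vectors with at most $4n+1$ values, any two of which differ by at least 2 somewhere. A set that these vectors 1-shatter with integer levels is $(\alpha/4)$-shattered by $F$. Lemma 4 therefore gives $\ln|H|=O(d\ln^2n)$.

If Step 2 applies, then $\ln(n|H|)=O(d^7)$. Theorem 5 returns a vector within $2\alpha$ of μ at the claimed cost. Assume from now on that $\ln n>C_1d^3$. Then $d<(\ln n)^{1/3}$ and $k=O(\ln^3n)$.

*The reference vector.* We have $|h_i^*-y'_i|\le2\alpha$ unless $y'_i$ errs. These errors are independent, each of probability at most $1/4$. By Hoeffding's inequality, $h^*$ is plausible except with probability $|H|e^{-k/8}\le\eta$.

If $g$ and $h^*$ are both plausible, then $|D(g,h^*)|\le k$. Otherwise both would be within $2\alpha$ of $y'$ on a common arm of $D(g,h^*)$, which is impossible. Call arm $i$ *far* if $|\mu_i-g_i|>5\alpha$, and *near* otherwise. There are thus at most $k$ far arms.

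*Correctness.* Lemma 11 now applies to μ with both signs. It gives tuples $a^+$ and $a^-$ such that every arm with $|\mu_i-g_i|>7\alpha$ lies in $\Gamma^+(a^+)\cup\Gamma^-(a^-)$. These tuples are determined before Step 4. They have at most $2d$ entries, each satisfying $|\mu_i-g_i|>7\alpha$.

Such an entry is flagged unless one of its estimates errs, which has probability at most η. So all entries are flagged with probability at least $1-2d\eta$. In that case, on $\mathcal E$, the output is within $7\alpha=\varepsilon$ of μ on every arm.

*Sample complexity.* The two sweeps and the first round of Step 4 cost $O(n\alpha^{-2}\log(1/\eta))$.

A near arm continues past round $j$ with probability at most $\eta2^{-j}$. The later rounds on near arms therefore have expected cost $O(\eta n\alpha^{-2}\log(1/\eta))$. By Markov's inequality, they cost $O(n\alpha^{-2}\log(1/\eta))$ except with probability η. The far arms cost $O(k\alpha^{-2}\ln^2n)=O(n\alpha^{-2})$.

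Except with probability η, no near arm is flagged. Step 5 then inspects at most

$$10n(k+1)^d(k/n)^{1/(d+1)}$$

arms. This is at most $n/\ln n$ provided that

$$\ln k+(d+1)\big(d\ln(k+1)+\ln(10\ln n)\big)\le\ln n.$$

The left side is $O((\ln n)^{2/3}\ln\ln n)$, so the inequality holds when $C_1$ is large enough. Each inspection costs $O(\alpha^{-2}\ln n)$, because $\delta>1/n$. Step 5 thus costs $O(n\alpha^{-2})$.

The total failure probability is at most $(4+2d)\eta+\delta/10<\delta$. ■

### 3.3 Lower Bounds

In this subsection the rewards are Gaussian with unit variance, and $\delta\le1/20$. The first theorem matches both upper bounds in the worst case. The second applies to every class.

**Theorem 12** *Let $\varepsilon\le1/12$.*

1. *For $4\le m\le2^n$, there is a selection problem with at most $m$ candidates for which every $(\varepsilon,\delta)$-PAC selector needs $\Omega\big((n/\varepsilon^2)\log(\log m/\delta)\big)$ samples.*
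2. *For $1\le d\le n/2$, there is a class with fat-shattering dimension at most $d$ at all scales for which every $(\varepsilon,\delta)$-PAC estimator needs $\Omega\big((n/\varepsilon^2)\log(d/\delta)\big)$ samples.*

**Theorem 13** *There is a constant $c>0$ with the following property. Suppose that $F$ $2\varepsilon$-shatters $D\ge2$ arms, and that $n\le cD/\ln^2(D/\varepsilon)$ is even. Then for some $n$ of these arms, every $(\varepsilon,\delta)$-PAC estimator for the restriction of $F$ to them needs at least $(n/10)\ln(n/(2\delta))$ samples.*

Both follow from one change of measure. Divide $n$ arms into $k$ groups of equal size, with $k$ even. Call a set $Z$ of arms *admissible* if it has size $k/2-1$ or $k/2$ and contains at most one arm from each group.

**Lemma 14** *Suppose that each admissible $Z$ has a mean vector $\mu^Z$. Whenever $|Z|=k/2$ and $j\in Z$, suppose that $\mu^Z$ and $\mu^{Z\setminus\{j\}}$ differ by at most Δ at $j$ and by at most κ elsewhere. Suppose that an algorithm with sample complexity $T$ outputs $k/2$ groups, and that under every $\mu^Z$ they avoid $Z$ with probability at least $1-\delta$. Then*

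$$T\left(\frac{\Delta^2}n+\frac{\kappa^2}2\right)\ge\frac15\ln\frac k{2\delta}.$$

**Proof** Draw an admissible $Z$ of size $k/2$ and an arm $j\in Z$ uniformly, and put $Z_0=Z\setminus\{j\}$. Given $Z_0$, the arm $j$ is uniform over the $k/2+1$ groups that avoid $Z_0$.

Consider the event that the output contains $j$ and no other arm of $Z$. Let $p_0$ and $p_1$ be its probabilities under $\mu^{Z_0}$ and $\mu^Z$, averaged over $(Z,j)$. Correctness under $\mu^{Z_0}$ gives

$$p_0\ge(1-\delta)\frac k{k+2}\ge0.475.$$

For fixed $Z$, the events for different $j$ are disjoint, and each is an error. Hence $p_1\le2\delta/k$.

Let $T_j$ be the number of samples of arm $j$. The divergence between the two laws of the run is at most $(\Delta^2\,\mathbb E_{Z_0}T_j+\kappa^2T)/2$, and it bounds the binary divergence $\mathrm{kl}$ of any event (Kaufmann, Cappé and Garivier, 2016, Lemma 1). Given $Z_0$, the arm $j$ ranges over at least $n/2$ arms, so $\mathbb E_{Z_0}T_j$ averages to at most $2T/n$. By joint convexity of $\mathrm{kl}$,

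$$T\left(\frac{\Delta^2}n+\frac{\kappa^2}2\right)\ge\mathrm{kl}(p_0,p_1)\ge0.475\ln\frac k{2\delta}-\ln2\ge\frac15\ln\frac k{2\delta}.$$

The last step uses $k/(2\delta)\ge20$. ■

**Proof of Theorem 12** Form $k$ groups of $\lfloor n/k\rfloor$ arms. They use at least half of the arms. Let $\mu^Z$ equal $1/2-3\varepsilon$ on $Z$ and $1/2$ elsewhere, so that $\Delta=3\varepsilon$ and $\kappa=0$.

For the first part, let $k$ be the largest even integer not exceeding $\log_2m$. The candidates are the unions of $k/2$ groups, with the worst-arm loss of Section 2.1. A candidate is within ε of the minimum exactly when it avoids $Z$.

For the second part, let $k=2d$ and let the class consist of the vectors $\mu^Z$. A shattered set must be contained in some $Z$, so it has at most $d$ arms. An estimate within ε determines $Z$.

In both cases Lemma 14 gives the bound. ■

**Proof of Theorem 13** The exact values of the shattering functions may carry extra information, so we first extract a nearly two-valued family.

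Partition $[0,1]$ into $M=\lceil2D/\varepsilon\rceil$ equal cells. Consider the triples $(i,U,U')$ in which $i$ is a shattered arm with level $w_i$, the cell $U$ meets $[0,w_i-2\varepsilon]$, and the cell $U'$ meets $[w_i+2\varepsilon,1]$. These two cells are at least $3\varepsilon$ apart.

Associate with each of the $2^D$ shattering functions $f$ a function on triples. Its value is 1 if $f_i\in U$, 3 if $f_i\in U'$, and 2 otherwise. Any two of the new functions differ by 2 somewhere. There are at most $DM^2$ triples, so by Lemma 4 the new functions 1-shatter at least $cD/\ln^2(D/\varepsilon)$ triples.

These triples involve distinct arms. Indeed, on two triples sharing an arm, the patterns $(1,1)$ and $(1,3)$ cannot both occur.

Keep $n$ of these arms. For every subset $Z$ of them, some member of $F$ lies in the lower cell on $Z$ and in the upper cell on the others. An estimate within ε determines $Z$. Apply Lemma 14 with $k=n$, $\Delta=1$ and $\kappa=1/n$. ■

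Now let $F$ be a class of $[0,1]$-valued functions on an infinite set of arms. Let $T_F(n,\varepsilon,\delta)$ be the least budget that suffices to estimate its restriction to any $n$ arms, for all reward distributions allowed in Section 2.1. Theorems 10 and 13, together with the naive bound, give the following.

**Corollary 15** *Exactly one of the following holds, with constants that may depend on $F$ and ε.*

1. *The dimension $\mathrm{fat}_\alpha(F)$ is finite for every $\alpha>0$, and $T_F(n,\varepsilon,\delta)=O(n\log(1/\delta))$ for every ε.*
2. *The dimension is infinite at some scale, and for some ε we have $T_F(n,\varepsilon,\delta)=\Theta(n\log(n/\delta))$ for all even $n$ and all $\delta\le1/20$.*

## 4. Learning in MDPs

Without structure, the union bound over states cannot be removed. Take two absorbing states, with rewards 1 and 0. In every other state, one action reaches the rewarding state with probability $3/8$. The other action reaches it with probability $1/4$ on an unknown set $Z$ of states, and $1/2$ elsewhere. All remaining probability goes to the zero state.

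For $\varepsilon<\gamma/8$, a deterministic ε-optimal policy reveals $Z$. The proof of Lemma 14, with the Bernoulli divergence in place of the Gaussian one, shows that $\Omega(|S|\log(|S|/\delta))$ calls are needed. For unstructured MDPs with non-adaptive sampling, Zurek and Chen (2026) determine the sample complexity up to constants.

A known class changes this. We first replace the bandit subroutine in the phased scheme of Even-Dar et al. (2006) by Container Elimination.

**Theorem 16** *Suppose that a known class $F\subseteq[0,1]^{S\times A}$ contains $(R+\gamma PV)/V_{max}$ for every $V:S\to[0,V_{max}]$. Put*

$$\hat\varepsilon=\frac{\varepsilon(1-\gamma)^3}4,\qquad K=\left\lceil V_{max}\ln\frac{4V_{max}^2}\varepsilon\right\rceil,\qquad d=\max(1,\mathrm{fat}_{\hat\varepsilon/28}(F)).$$

*An ε-optimal policy can be found with probability at least $1-\delta$ using $O(K|S||A|\hat\varepsilon^{-2}\log(dK/\delta))$ simulator calls.*

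**Proof** Start from $Q_0=0$. In phase $t$, treat $(s,a)$ as an arm with reward

$$\big(R(s,a)+\gamma\max_{a'}Q_t(s',a')\big)/V_{max}\in[0,1].$$

The mean vector lies in $F$. Apply Theorem 10 with parameters $(\hat\varepsilon,\delta/K)$, clip the result to $[0,1]$, and multiply by $V_{max}$ to obtain $Q_{t+1}$. With probability at least $1-\delta$, all phases satisfy

$$\|Q_{t+1}-Q^*\|_\infty\le\gamma\|Q_t-Q^*\|_\infty+\hat\varepsilon V_{max}.$$

Then $\|Q_K-Q^*\|_\infty\le\gamma^KV_{max}+\hat\varepsilon V_{max}^2\le\varepsilon(1-\gamma)/2$, so the greedy policy is ε-optimal. ■

If only the dependence on $|S|$ matters, an assumption on the optimal solution alone is enough.

**Theorem 17** *Put $\varepsilon'=\varepsilon(1-\gamma)^2/4$. There is a constant $C=C(|A|,\gamma,\varepsilon)$ such that an ε-optimal policy can be found with probability at least $1-\delta$ using:*

1. *$C|S|\log(d/\delta)$ simulator calls, if $Q^*/V_{max}$ lies in a known class $F\subseteq[0,1]^{S\times A}$ and $d=\max(1,\mathrm{fat}_{\varepsilon'/56}(F))$;*
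2. *$C|S|\log\big(\log(8|S||A||\Pi|)/\delta\big)$ simulator calls, if a known class Π of deterministic stationary policies contains an optimal policy.*

**Proof** Put $\beta=\varepsilon'/112$. Sparse sampling (Kearns, Mansour and Ng, 2002) estimates all entries of $Q^*(s,\cdot)$ within β, with probability at least $1-\beta$. Its number of simulator calls depends only on $|A|$, γ and β. We clip its output $\hat Q$ to $[0,V_{max}]$, and use one independent run for each sample of an arm.

For the first part, let arm $(s,a)$ have reward $\hat Q(s,a)/V_{max}$. The mean vector is within $2\beta$ of $Q^*/V_{max}$. It thus lies in the class $F'$ of vectors in $[0,1]^{S\times A}$ within $2\beta$ of a member of $F$, and $\mathrm{fat}_{\varepsilon'/28}(F')\le d$. Theorem 10 with accuracy $\varepsilon'$ estimates $Q^*$ within $2\varepsilon'V_{max}=\varepsilon(1-\gamma)/2$. Return the greedy policy.

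For the second part, let the reward be $(\max_{a'}\hat Q(s,a')-\hat Q(s,a))/V_{max}$. Its mean $\mu_{s,a}$ is within $3\beta$ of $(V^*(s)-Q^*(s,a))/V_{max}$. Give $\pi\in\Pi$ the loss $\max_s\mu_{s,\pi(s)}$, and apply Theorem 5 with accuracy $\varepsilon'$. In every state, the returned policy satisfies

$$V^*(s)-Q^*(s,\pi(s))\le(\varepsilon'+6\beta)V_{max}\le\varepsilon(1-\gamma).$$

Summing these losses with discounting shows that it is ε-optimal. ■

Neither theorem is optimized in the horizon. In particular, the constant in Theorem 17 includes the cost of sparse sampling, which is at least exponential in the horizon.

## 5. Future Directions

We do not know whether the factor $\log\log(mn)$ in Theorem 5 holds for arbitrary convex losses that are 1-Lipschitz in the maximum norm. It would also be useful to have gap-dependent versions of both bandit bounds, and implementations that access the class only through an optimization oracle. For MDPs, the main question is whether Theorem 17 holds with a constant polynomial in $|A|$, $1/\varepsilon$ and $1/(1-\gamma)$.
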